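\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}

\title{Stochastic Sensor Scheduling\\ within a Constant Factor of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one sensor shared by $N$ independent discrete-time linear systems, and minimize the largest time-averaged Kalman filter error. Li and Elia showed that, for invertible system matrices, independent random selection gives an upper bound on the optimal deterministic cost, and that a relaxation of this bound can be optimized in a distributed way. We prove a two-sided guarantee. Whenever their bound is finite, a convex program that couples the systems only through their observation rates determines the optimal cost up to a constant factor. The factor depends only on the state dimension and on the noise-normalized norm of the system matrices. It is independent of $N$, of the output matrices and of the measurement noise, and invertibility is not needed. We then give a distributed algorithm, running in polynomial time when the two parameters are fixed, that designs a random schedule attaining this factor almost surely. Finally, examples show that independent selection can lose a factor of order $\sqrt{N/\ln N}$, and that the gap of the convex program must depend on both parameters.
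\end{abstract}

\section{Introduction}
A radar or a steerable camera that follows $N$ targets can point at only one of them in each time slot. Every target has its own Kalman filter, and one wants an order of visits that keeps the worst long-run error small. The same problem appears when $N$ simple sensors send raw measurements over a channel that carries one packet per slot.

When the states are vectors, it is not enough to decide how often each target is seen. Some modes can be told apart only by measurements with particular spacings. Each target therefore has preferred observation patterns, and the patterns of different targets collide. This paper shows how to resolve the collisions at the price of a constant factor.

\subsection{Related Work and Contributions of This Paper}
Random sensor selection was introduced in \cite{Gupta} and developed in \cite{MoTree}, using the modified Riccati bound of \cite{Sinopoli}. The closest work is that of Li and Elia \cite{LiElia}, who apply it to the min-max problem for independent targets. Their Theorem~1 bounds the optimal deterministic cost by the cost of the best independent and identically distributed (i.i.d.) selection, provided that all system matrices are invertible. They minimize the modified Riccati bound by a distributed bisection. Their guarantee is one-sided: it does not say how far the resulting schedule is from the optimum.

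Lower bounds usually come from Whittle's relaxation \cite{Whittle}, which constrains only the average observation rates. In continuous time, a convex lower bound is approached by arbitrarily fast switching \cite{LeNy}, which is not available in discrete time. For scalar discrete-time targets, optimality of threshold policies for one target and indexability are proved in \cite{Dance}. If sensors transmit local estimates instead of measurements, the error depends only on the age of the last packet. For that model, \cite{Han} gives an exact Markov decision formulation and a lower bound, and \cite{Wu} solves the min-max problem under an average rate constraint. The approximation results for restless bandits in \cite{Guha} and for pinwheel scheduling in \cite{Kawamura,Kleinberg} also concern models in which one visit erases the past. A raw measurement of a vector state does not do this. Guarantees based on supermodularity concern entropy criteria \cite{Tzoumas} or the error reduction from a fixed set of sensors \cite{Chamon}. Periodic schedules are known to approach the infinite-horizon optimum \cite{Zhao,MoInf}, but these results do not find one in time polynomial in $N$.

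We know of no earlier approximation ratio for the problem of \cite{LiElia} with vector states that is uniform in $N$ and in the measurement model. Our contributions are the following.
\begin{enumerate}
\item We prove that the rate relaxation is tight up to a constant factor on every instance where the bound of \cite{LiElia} is finite. The main step is a thinning theorem: all but a small fraction of the measurements of a target can be saved at a bounded relative cost, uniformly in the output matrix and the measurement noise.
\item We give a distributed design algorithm and a collision resolution rule that together attain this factor. We also show that i.i.d.\ selection attains no constant factor.
\end{enumerate}
The constant that we obtain is very large, and we have not tried to optimize it. The result describes how the problem scales and is not a practical error estimate.

\subsection{Notations and Organization}
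We write $A'$ for the transpose, $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm and $\preceq$ for the semidefinite order. A \emph{word} $w$ is a finite binary string, with length $|w|$ and with $\#w$ ones. Positions are numbered from $0$. The letter $c$ denotes constants, at least $1$, that may change from line to line. Unless stated otherwise, they depend only on the parameters $n$ and $a$ in \eqref{param}.

Section~2 states the problem and the main theorem. Section~3 proves the thinning theorem and gives the distributed algorithm. Section~4 contains two extensions, Section~5 constructs the schedule, and Section~6 gives examples. The proof of the main theorem is completed in the Appendix.

\section{Sensor Scheduling Problem Setup}
Target $i\in\{1,\dots,N\}$ has a state in $\mathbb R^{n_i}$ and obeys
\[
x_i[k+1]=A_ix_i[k]+\omega_i[k],\qquad y_i[k]=\xi_i[k]\,(C_ix_i[k]+\nu_i[k]).
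\]
The noises and initial states are independent centered Gaussian vectors, and $\omega_i[k]$ and $\nu_i[k]$ have covariances $Q_i$ and $R_i$. A \emph{schedule} is a choice of $\xi_i[k]\in\{0,1\}$ with $\sum_i\xi_i[k]=1$ for all $k$. We use the standing hypotheses of \cite{LiElia}.

\begin{ass}\label{ass}
For every $i$, $Q_i\succ0$, $R_i\succ0$, and $(A_i,C_i)$ is detectable.
\end{ass}

The prediction error covariance of the Kalman filter starts from a given $P_i[0]\succeq0$ and satisfies $P_i[k+1]=g_{i,\xi_i[k]}(P_i[k])$, where
\[
g_{i,q}(X)=A_iXA_i'+Q_i-qA_iXC_i'(C_iXC_i'+R_i)^{-1}C_iXA_i'.
\]
Under Assumption~\ref{ass}, the ordinary Riccati map $g_{i,1}$ has a unique positive semidefinite fixed point $\bar P_i$.

\medskip\noindent\textbf{Deterministic Scheduling Problem:}
\[
\mu_d=\inf_{\text{schedules}}\ \max_i V_i,\qquad V_i=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\Tr P_i[k].
\]

\subsection{Problem Formulation: Independent Stochastic Scheduling}
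The strategy of \cite{LiElia} selects target $i$ with probability $q_i$, independently in each slot. Let $\mathcal Q$ be the set of probability vectors in $\mathbb R^N$.

\medskip\noindent\textbf{Stochastic Scheduling Problem:}
\[
\mu_s=\inf_{q\in\mathcal Q}\ \max_i\ \liminf_{k\to\infty}\E\Tr P_i[k].
\]
We use the lower limit so that convergence need not be assumed. Theorem~1 of \cite{LiElia} states that $\mu_d\le\mu_s$ if every $A_i$ is invertible. The algorithm of \cite{LiElia} replaces the expected covariance by the fixed point of $g_{i,q_i}$, and so computes a value that is at least $\mu_s$.

\subsection{Relaxation}
We now let each target choose its own pattern, subject only to a rate. For a word $w$, let $J_i(w;X)=\sum_{k=1}^{|w|}\Tr P_i[k]$, where $P_i[0]=X$ and $\xi_i[0],\xi_i[1],\dots$ are the letters of $w$. For $q\in[0,1]$ put
\[
f_i^T(q)=\min\Big\{\tfrac1T\E J_i(w;0):\ w\text{ a random word of length }T,\ \E\#w\le qT\Big\},\qquad f_i=\sup_Tf_i^T.
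\]
Each $f_i^T$ is the value of a linear program, and is convex and continuous. Hence $f_i$ is convex and lower semicontinuous, possibly with infinite values, and the minimum below is attained.

\medskip\noindent\textbf{Convex Rate Allocation Problem:}
\[
\mu_c=\min_{q\in\mathcal Q}\ \max_i f_i(q_i).
\]
This is the min-max form of Whittle's relaxation. Let $\rho_i$ be the larger of $1$ and the spectral radius of $A_i$, and define
\begin{equation}\label{param}
n=\max_in_i,\qquad a=\max\Big\{1,\ \max_i\|Q_i^{-1/2}A_iQ_i^{1/2}\|\Big\},\qquad H=\sum_i\ln\rho_i .
\end{equation}
The number $\kappa=\max_i\Tr(Q_i^{-1}\bar P_i)$ will affect only the running time.

\begin{thm}\label{main}
There is a constant $c_\star=c_\star(n,a)\ge1$ such that the following hold under Assumption~\ref{ass}.
\begin{enumerate}
\item $\mu_c\le\mu_d\le\min\{\mu_s,\ c_\star^{1+H}\mu_c\}$.
\item Algorithms~\ref{design} and~\ref{resolve} generate a random schedule with $\max_iV_i\le c_\star^{1+H}\mu_c$ almost surely. For fixed $n$ and $a$, the design work of each target and the work per slot are polynomial in $N$, $e^H$ and $\ln\kappa$. The design uses $O(1+H+\ln N)$ network-wide sums or maxima of scalars.
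\item If $\mu_s<\infty$, then $H\le a^2/2$. In that case the factor is bounded in terms of $n$ and $a$ alone.
\end{enumerate}
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

\begin{rem}
Work is counted in exact elementary operations on real numbers, with $\bar P_i$ and $\rho_i$ given. The algorithm does not evaluate $f_i$ exactly. Singular matrices and Jordan blocks are allowed, and $H=0$ if no eigenvalue lies outside the unit circle. The inequalities $\mu_c\le\mu_d\le\mu_s$, including the removal of invertibility, follow from standard arguments. The new content is the upper bound in terms of $\mu_c$ and its constructive form.
\end{rem}

\section{Approximate Minimization of the Largest Estimation Error}
In this section we first study a single target and drop the index $i$. Replacing $x$ by $Q^{-1/2}x$ and $y$ by $R^{-1/2}y$, we may assume that
\[
Q=I,\qquad R=I,\qquad \|A\|\le a,\qquad 1\le\rho\le a.
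\]
The cost of a covariance $P$ becomes $\tau(P)=\Tr(WP)$, where $W\succ0$ is the original $Q$. No constant will depend on $W$. All proofs use these coordinates.

We recall the duality between filtering and control. Put $B=A'$ and $G=C'$. A \emph{trajectory} on a word $w=w_0\cdots w_{\ell-1}$ is a solution of
\[
z_{s+1}=Bz_s+Gu_s\quad(0\le s<\ell),\qquad u_s=0\ \text{ whenever }w_{\ell-1-s}=0,
\]
with any initial state. Thus it reads the word from right to left. Its \emph{energy} is $\|z\|^2=\sum_{s<\ell}(|z_s|^2+|u_s|^2)$, and $\|z\|$ is a norm on the linear space of trajectories. Let $D_w(x,y)$ be the least energy with $z_0=x$ and $z_\ell=y$, or $+\infty$ if there is no such trajectory. Let $g_w$ be the covariance map of $w$. Completing the square gives $x'g_1(X)x=\min_u\{|x|^2+|u|^2+(Bx+Gu)'X(Bx+Gu)\}$, and $g_0$ corresponds to $u=0$. By induction,
\begin{equation}\label{dual}
x'g_w(X)x=\min_y\{D_w(x,y)+y'Xy\}.
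\end{equation}
In particular, $g_w$ is monotone and $g_w(\Lambda X)\preceq\Lambda g_w(X)$ for $\Lambda\ge1$. The same holds for $J(w;\cdot)$.

\begin{defn}
A word $v$ \emph{replaces} $w$ \emph{with factor} $\Lambda\ge1$ if $|v|=|w|$ and $D_v\le\Lambda D_w$.
\end{defn}

In that case \eqref{dual} gives $g_v(\Lambda X)\preceq\Lambda g_w(X)$. Changing zeros to ones is a replacement with factor $1$. Since energy is additive, replacing any number of disjoint subwords, each with factor $\Lambda$, replaces the whole word with the same factor $\Lambda$. This is why losses will not accumulate over time.

Part 1 of the next lemma is known \cite{Zhao,MoInf}. We include a proof because we also need the quantitative part~2.

\begin{lem}\label{forget}
\begin{enumerate}
\item For any binary sequence, the cost $V$ does not depend on $P[0]$.
\item If the covariances generated by $w$ from $X$ have norm at most $\beta$, and $|w|\ge\beta^3$, then $J(w;X)\le2J(w;0)$.
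\end{enumerate}
\end{lem}
\begin{proof}
Let $P[k]$ and $P^0[k]$ start from $X$ and from $0$. Then $I\preceq P^0[k]\preceq P[k]$ for $k\ge1$. For a letter $b$ and $\delta\ge0$, the one-step formula gives $g_b((1+\delta)Y)\preceq(1+\delta)g_b(Y)-\delta I$. Hence $P[k]\preceq(1+\delta_k)P^0[k]$, where
\[
\delta_1=\|P[1]\|,\qquad\delta_{k+1}=\delta_k\big(1-1/\|P^0[k+1]\|\big).
\]
If the cost from $0$ is finite, then $\sum_k1/\|P^0[k]\|=\infty$, so $\delta_k\to0$ and the two costs agree. Otherwise both are infinite. In part 2, $\sum_k\delta_k\le\beta^2$, so $\sum_k\delta_kP^0[k]\preceq\beta^3I\preceq\sum_kP^0[k]$.
\end{proof}

For a seminorm $\sigma$, write $\sigma_d(x)^2=\sum_{0\le s<d}\sigma(B^sx)^2$. For the Euclidean norm we write $|x|_d$, and we allow $d=\infty$. Part 2 below is an elementary Tur\'an-type inequality.

\begin{lem}\label{free}
\begin{enumerate}
\item Let $E$ be a real matrix of order at most $n$ with spectral radius at most $r$, where $r\ge1/2$. Then $E^k=\sum_{j<n}\alpha_{kj}E^j$ with real coefficients and $\sum_j|\alpha_{kj}|\le(1+3k)^{n-1}r^k$.
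\item If $\ell\ge d\ge n$, then $\sigma_\ell(x)\le c(\ell/d)^n\rho^\ell\sigma_d(x)$ for every seminorm $\sigma$. For the Euclidean norm this holds whenever $\ell\ge d\ge1$.
\item For $d\ge1$, every $x$ can be written as $x=B^dx^-+x^+$ with $|x^-|_d+|x^+|_\infty\le c|x|_{2nd}$.
\end{enumerate}
\end{lem}
\begin{proof}
1) Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $E$. By Newton's formula, the remainder of $t^k$ modulo the characteristic polynomial is $\sum_j\beta_j\prod_{l\le j}(t-\lambda_l)$, where $\beta_j$ is a sum of $\binom kj$ monomials of degree $k-j$ in the eigenvalues. The remainder is real, and the absolute values of its coefficients sum to at most
\[
\sum_{j<n}\binom kjr^{k-j}(1+r)^j\le r^k\sum_{j<n}(3k)^j\le(1+3k)^{n-1}r^k.
\]

2) Put $h=\lfloor d/n\rfloor\ge d/(2n)$ and $E=B^h$. For $j<n$ we have $\sigma_h(E^jx)\le\sigma_d(x)$. By part 1, $\sigma_h(E^kx)\le(1+3k)^{n-1}\rho^{kh}\sigma_d(x)$. Sum the squares over $0\le k<\ell/h$. For the Euclidean norm and $d<n$, use in addition $|x|_n\le c|x|\le c|x|_d$.

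3) Put $E=B^d$ and $\psi(t)=\prod(1-t/\lambda)$, the product being over the eigenvalues of $E$ with $|\lambda|\ge1/2$, with multiplicity. This polynomial is real, and the absolute values of its coefficients sum to at most $3^n$. Let $\chi(t)=(1-\psi(t))/t$, $x^-=\chi(E)x$ and $x^+=\psi(E)x$. Then $x=Ex^-+x^+$. Both $|x^-|_d$ and $|E^jx^+|_d$, for $j<n$, are at most $3^n|x|_{2nd}$. On the range of $\psi(E)$, the spectral radius of $E$ is less than $1/2$. Part 1 gives $|E^kx^+|_d\le(1+3k)^{n-1}2^{-k}3^n|x|_{2nd}$, and we sum the squares over $k\ge0$.
\end{proof}

\begin{lem}\label{burst}
Every word of length $\ell$ is replaced by the first $\ell$ letters of $1^n000\cdots$ with factor $\phi(\ell)=c\,\ell^{2n+1}\rho^{2\ell}$, where we fix $c\ge2$.
\end{lem}
\begin{proof}
This is clear if $\ell\le n$. Otherwise take a trajectory with $\|z\|\le1$. For $s<\ell-n$ we have $|u_s|\le1$ and $|Gu_s|=|z_{s+1}-Bz_s|\le1+a$. By Lemma~\ref{free}(1), the contribution of $u_s$ to $z_\ell$ is
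\[
B^{\ell-1-s}Gu_s=\sum_{j<n}\alpha_{\ell-1-s,j}B^jGu_s.
\]
So we may delete $u_s$ and add $\alpha_{\ell-1-s,j}u_s$ to $u_{\ell-1-j}$ for each $j<n$, without changing $z_0$ or $z_\ell$. Since $\|B^k\|\le c(1+k)^{n-1}\rho^k$, this changes each state and each control by at most $c\ell^{n-1}\rho^\ell$. Doing so for all $s<\ell-n$ gives a trajectory on $1^n0^{\ell-n}$ of norm at most $c\ell^{n+1/2}\rho^\ell$.
\end{proof}

\subsection{Thinning of an observation pattern}
The next lemma is the key step. When $\rho=1$, its factor does not depend on how the measurements are spaced. The proof decomposes a trajectory stably, in analogy with the knot-independent stability of B-splines \cite{deBoor}. It then uses the classical choice of a basis of maximal volume, known as an Auerbach basis or barycentric spanner \cite{AK}. Unlike sparsification of a Gramian \cite{Siami}, it must also control the intermediate states, which account for the process noise.

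\begin{lem}\label{delete}
Let $K=2^{4n+2}$ and $\#w=K$. Some one of $w$ can be changed to a zero so that the new word replaces $w$ with factor $c\rho^{4n|w|}$.
\end{lem}
\begin{proof}
Let $s_1<\dots<s_K$ be the steps at which a control is allowed, and let $s_0=-1$. Call the sets $\{s_{j-1}+1,\dots,s_j\}$ \emph{gaps}. Within a gap the states evolve freely.

Pick a longest gap, keep the side of it that contains more gaps (either side in case of a tie), and repeat on that side. This can be done $4n+1$ times. The same side, earlier or later, is kept in at least $2n+1$ of these steps. Let $F_0<\dots<F_{2n}$ be the gaps picked in $2n+1$ such steps. It suffices to treat the subword that extends from the start of $F_0$ to the end of $F_{2n}$. Renumber its steps as $0,\dots,\ell-1$, and put $t_j=\min F_j$ and $t_{2n+1}=\ell$. By construction, $F_j$ is at least as long as all later gaps of the subword, or at least as long as all earlier ones. Therefore, for $0\le j\le 2n$,
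\begin{equation}\label{cases}
\ell-t_j\le K|F_j|\qquad\text{or}\qquad t_j\le K|F_j|.
\end{equation}

Let $z$ be a trajectory on the subword with $\|z\|\le1$, and let $1\le j\le2n$. We claim that there is a trajectory $z^j$ that has the controls of $z$ before step $t_j$, has no control from step $t_j$ on, and satisfies $\|z^j\|\le\Lambda:=c\rho^{2n\ell}$. Note that $|z_{t_j}|_{|F_j|}\le1$.

In the first case of \eqref{cases}, follow $z$ up to the state $z_{t_j}$ and then evolve freely. The norm is at most $1+|z_{t_j}|_{\ell-t_j}$, and Lemma~\ref{free}(2) applies. In the second case, parts 3 and 2 of Lemma~\ref{free} give
\[
z_{t_j}=B^{t_j}x^-+x^+,\qquad|x^-|_{t_j}+|x^+|_\infty\le c|z_{t_j}|_{2nt_j}\le c\rho^{2n\ell}.
\]
Set $z^j_s=z_s-B^sx^-$ for $s\le t_j$, and then evolve freely from $z^j_{t_j}=x^+$. The norm is at most $1+|x^-|_{t_j}+|x^+|_\infty$. This proves the claim.

With $z^0=0$ and $z^{2n+1}=z$, we have
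\begin{equation}\label{decomp}
z=\sum_{j=0}^{2n}(z^{j+1}-z^j).
\end{equation}
Term $j$ has norm at most $2\Lambda$ and uses controls only in $[t_j,t_{j+1})$.

Let $\mathcal B_j$ be the set of end pairs $(z_0,z_\ell)$ of all trajectories on the subword that have norm at most $1$ and use controls only in $[t_j,t_{j+1})$. These $2n+1$ compact sets lie in a space of dimension at most $2n$. From their union, choose a basis of its span that has maximal volume. By Cramer's rule, every point of the union is a combination of the basis vectors with coefficients in $[-1,1]$. There are at most $2n$ basis vectors, so for some index $j_0$ they all lie in $\bigcup_{j\ne j_0}\mathcal B_j$.

By \eqref{decomp}, the end pair of $z$ is then realized by a trajectory of norm at most $4n(2n+1)\Lambda$ with no control in $[t_{j_0},t_{j_0+1})$. The index $j_0$ does not depend on $z$. Hence the one at the last step of $F_{j_0}$ can be changed to a zero.
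\end{proof}

A replacement controls the covariance only at the end of the replaced subword. To control the cost inside it, we use subwords that begin with a comparably long unobserved stretch.

\begin{thm}[Thinning]\label{thin}
For every $\varepsilon\in(0,1)$ there is $c_0=c_0(n,a,\varepsilon)$ with the following property. Let $L$ be a positive multiple of $2n$, and let $T$ be a positive multiple of $L$. For every word $w$ of length $T$ there is a word $\tilde w$ of length $T$ with
\[
\#\tilde w\le\varepsilon(\#w+T/L)+c_0\ln L,\qquad J(\tilde w;0)\le c_0\rho^{c_0L}J(w;0).
\]
\end{thm}
\begin{proof}
In this proof, constants may also depend on $\varepsilon$.

\emph{Step 1: bursts.} Cut $w$ into blocks of length $2n$. Write $1^n0^n$ in place of every block that contains a one or starts at a multiple of $L$. The result has the form
\[
v=1^n0^{d_1}1^n0^{d_2}\cdots1^n0^{d_m},\qquad n\le d_j\le L,\qquad m\le\#w+T/L.
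\]
By Lemma~\ref{burst}, each prefix of $v$ replaces the corresponding prefix of $w$ with factor $\phi(2n)\le c$. Thus $J(v;0)\le cJ(w;0)$.

\emph{Step 2: windows.} Let $M=\lceil2K/\varepsilon\rceil$. Declare the index $1$ an \emph{anchor}. After an anchor $j$, the next anchor is the least $l>j$, if there is one, such that
\[
d_l\ge2^{M-(l-j)}d_j.
\]
Suppose that there are $r$ anchors. Multiplying these inequalities gives $L\ge2^{M(r-1)-m}$, so
\[
r\le1+(m+\log_2L)/M.
\]
The \emph{window} of an anchor $j$ starts at the first letter of $0^{d_j}$ and ends just before the next window, or at the end of $v$. Each further run $0^{d_l}$ in it has $d_l<2^{M-(l-j)}d_j$. Each run $1^n$ in it is no longer than the preceding run of zeros. Hence the window has length at most $2(1+2^M)d_j\le2^{M+2}d_j\le cL$.

\emph{Step 3: deletion.} A window with $k$ ones contains $\lfloor k/K\rfloor$ disjoint subwords with $K$ ones each. Applying Lemma~\ref{delete} to all of them leaves at most $(1-1/K)k+1$ ones. After $p$ such passes, at most $(1-1/K)^pk+K$ ones remain. Choose the least $p$ with $n(1-1/K)^p\le\varepsilon/2$, and treat every window in this way. The resulting word $\tilde w$ satisfies
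\[
\#\tilde w\le n+\varepsilon m/2+Kr\le\varepsilon m+c\ln L.
\]
Each window has been replaced with a factor $\Lambda=c\rho^{cL}$.

\emph{Step 4: cost.} Fix a window with anchor $j$, and put $d=d_j$ and $\ell=2^{M+2}d$. Let $X$ be the covariance at its start under $v$. Under $\tilde w$, the covariance there is at most $\Lambda X$. Write $g_0^s$ for the $s$-fold iterate of $g_0$. The window contributes at most $\Lambda\sum_{s=1}^\ell\tau(g_0^s(X))$ to $J(\tilde w;0)$, and at least $\sum_{s=1}^d\tau(g_0^s(X))$ to $J(v;0)$. Now
\[
x'g_0^s(X)x=|X^{1/2}B^sx|^2+|x|_s^2.
\]
Since $d\ge n$, Lemma~\ref{free}(2) with $\sigma(x)=|X^{1/2}Bx|$ compares the two sums of the first term, with factor $c\rho^{2\ell}$. For the second term, the same lemma gives
\[
\sum_{s=1}^\ell|x|_s^2\le\ell|x|_\ell^2\le c\rho^{2\ell}d\,|x|_{\lceil d/2\rceil}^2\le2c\rho^{2\ell}\sum_{s=1}^d|x|_s^2.
\]
Thus $\sum_{s=1}^\ell g_0^s(X)\preceq c\rho^{cL}\sum_{s=1}^dg_0^s(X)$. Sum over the windows. The initial $1^n$ is unchanged, and the theorem follows.
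\end{proof}

\subsection{Distributed solutions}
Fix a positive multiple $L$ of $2n$. Call a word \emph{admissible} if it has a one at every position whose residue modulo $L$ is less than $n$. Put
\[
\Gamma=\phi(L),\qquad\hat P=\Gamma\bar P,\qquad\mathcal X=\{X:\bar P\preceq X\preceq\hat P\}.
\]
By Lemma~\ref{burst} and \eqref{dual}, every admissible word $w$ of length $\ell$ satisfies
\begin{equation}\label{adm}
D_{1^\ell}\le D_w\le\Gamma D_{1^\ell},\qquad g_w(\mathcal X)\subseteq\mathcal X.
\end{equation}
Prefixes of admissible words are admissible. Lemma~\ref{forget}(2) therefore gives
\begin{equation}\label{trans}
J(w;\hat P)\le2J(w;0)\qquad\text{if $w$ is admissible and }|w|\ge(\Tr\hat P)^3.
\end{equation}

Each target can search its admissible words efficiently. Pruning nearly redundant covariances is a known technique \cite{Vitus}. Here we prune the forms $D_w$, which allows the horizon to be doubled in one step.

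\begin{lem}\label{list}
Let $T=2^mL$. With work polynomial in $\Gamma$ and $\ln T$ for fixed $n$, one can compute a list of admissible words $v$ of length $T$, and numbers $\tilde J(v)$ within a factor $2$ of $J(v;\hat P)$, with the following property. For every admissible $w$ of length $T$, some listed $v$ has
\[
\#v\le2\#w,\qquad J(v;\hat P)\le2J(w;\hat P).
\]
Any letter of a listed word can be retrieved in $O(L+m)$ steps.
\end{lem}
\begin{proof}
We use $S=L+m$ stages, with word lengths $1,2,\dots,L,2L,4L,\dots,T$. Put $\delta=1/(8S^2)$.

At length $\ell$, the admissible forms $D_w$ are finite on one common subspace, by \eqref{adm}, and $D_{1^\ell}$ is positive definite there. Write them as matrices in a basis that is orthonormal for $D_{1^\ell}$. A grid of mesh $\delta/(4n)$ on the entries divides them into at most $(c\Gamma/\delta)^{4n^2}$ \emph{cells}, and forms in one cell agree up to a factor $e^\delta$. In coordinates where $\bar P=I$, let $\mathcal N$ be the set of points of such a grid that lie in $\mathcal X$. Its size obeys the same bound. Since $\Gamma\ge2$, each $X\in\mathcal X$ has a point $[X]\in\mathcal N$ with $e^{-\delta}X\preceq[X]\preceq e^\delta X$. Finally, divide the counts $\#w\in[1,T]$ into \emph{classes} of ratio $e^\delta$.

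The first list consists of the word $1$. The candidates at the next stage are the admissible one-letter extensions of listed words or, once length $L$ is reached, all concatenations of two listed words. For a candidate $v_1v_2$ we store its count, pointers to $v_1$ and $v_2$, and the form
\[
D_{v_1v_2}(x,y)=\min_z\{D_{v_2}(x,z)+D_{v_1}(z,y)\}.
\]
We also store the table
\[
\tilde J_{v_1v_2}(X)=\tilde J_{v_1}(X)+\tilde J_{v_2}([g_{v_1}(X)]),\qquad X\in\mathcal N,
\]
using exact values for single letters and \eqref{dual} for $g_{v_1}$. By induction, the tables of stage $s$ are within a factor $e^{s\delta}$ of $J$. For each cell, class and $X\in\mathcal N$, we keep one candidate of that cell and class with the least table value at $X$. All of this takes polynomial work, since $L\le\Gamma$.

We claim that at stage $s$, for every admissible $w$ of that length and every $X\in\mathcal X$, some listed $v$ has
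\[
D_v\le e^{s\delta}D_w,\qquad\#v\le e^{s\delta}\#w,\qquad J(v;X)\le e^{4s^2\delta}J(w;X).
\]
This is clear for $s=1$. At stage $s+1$, split $w=w^{(1)}w^{(2)}$ as in the construction. Choose $v_1$ for $(w^{(1)},X)$ and $v_2$ for $(w^{(2)},g_{w^{(1)}}(X))$, taking $v_2=w^{(2)}$ in a one-letter extension. Since $g_{v_1}(X)\preceq e^{s\delta}g_{w^{(1)}}(X)$, the candidate $v_1v_2$ satisfies the three bounds with factors $e^{s\delta}$, $e^{s\delta}$ and $e^{(4s^2+s)\delta}$. Pass to the word kept for its cell, its class and the point $[X]$. This loses $e^\delta$ in the first two bounds. In the third it loses $e^{2(s+2)\delta}$, from two roundings of $X$ and two table errors. As $4s^2+3s+4\le4(s+1)^2$, the claim follows.

At stage $S$ all factors are at most $e^{1/2}<2$. Take $\tilde J(v)=\tilde J_v([\hat P])$.
\end{proof}

We now return to $N$ targets and fix the parameters. Since $\rho_i\le a$, there is $\theta=\theta(n,a)$ with $\phi_i(\ell)\le\theta^\ell$ for all $i$ and all $\ell\ge1$. Put
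\begin{equation}\label{eta}
\eta=\frac1{8en\theta^{8n}},\qquad L_i=2n\left\lceil\frac{8(1+H)}{\eta(\ln\rho_i+1/N)}\right\rceil.
\end{equation}
Then
\begin{equation}\label{Lbounds}
\sum_i\frac n{L_i}\le\frac\eta{16},\qquad\rho_i^{L_i}\le c^{1+H},\qquad L_i\le\Gamma_i\le c^{1+H}N^{2n+1}.
\end{equation}
Let $c_0$ be the constant of Theorem~\ref{thin} for $\varepsilon=\eta/32$. Let $T_i$ be the least number of the form $2^mL_i$ with
\begin{equation}\label{T}
T_i\ge(\Tr\hat P_i)^3,\qquad T_i\ge16Nc_0\eta^{-1}\ln L_i.
\end{equation}
The outer loop below follows \cite{LiElia}: the targets agree on a cost level and add up the rates that they need to reach it.

\begin{alg}[Distributed design of the patterns]\label{design}\leavevmode
\begin{enumerate}
\item Compute $H$ and $\gamma=\gamma_0:=\max_i\tau_i(\bar P_i)$ over the network.
\item Each target computes its list from Lemma~\ref{list}, with $L=L_i$ and $T=T_i$.
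\item Each target selects a listed word $w_i$ with the fewest ones subject to $\tilde J(w_i)\le\gamma T_i$, and sets $r_i=\#w_i/T_i$. If there is no such word, it sets $r_i=1$.
\item Compute $\sum_ir_i$ over the network. If it is at most $\eta/2$, output the words $w_i$. Otherwise double $\gamma$ and return to step 3.
\end{enumerate}
\end{alg}

\begin{thm}\label{designthm}
For fixed $n$ and $a$, Algorithm~\ref{design} stops after $O(1+H+\ln N)$ iterations. Its output satisfies
\[
\sum_i\frac{\#w_i}{T_i}\le\frac\eta2,\qquad\max_i\frac{J_i(w_i;\hat P_i)}{T_i}\le c^{1+H}\mu_c.
\]
\end{thm}
\begin{proof}
By \eqref{adm}, every listed word of target $i$ has $\tilde J\le2\Gamma_i\gamma_0T_i$. Some listed word has at most $2nT_i/L_i$ ones. So the test succeeds once $\gamma\ge2\gamma_0\max_i\Gamma_i$, and \eqref{Lbounds} bounds the number of iterations.

For the cost bound we may assume $\mu_c<\infty$. Let $q$ attain $\mu_c$. Apply Markov's inequality to an optimal random word for $f_i^{T_i}(q_i)$. Each of the two bounds
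\begin{equation}\label{markov}
\#w\le2q_iT_i,\qquad J_i(w;0)\le2f_i(q_i)T_i
\end{equation}
fails with probability less than $1/2$, so some word satisfies both. Thin it by Theorem~\ref{thin}, and then add ones to make it admissible. By \eqref{Lbounds} and \eqref{T}, the resulting words $v_i$ satisfy
\[
\sum_i\frac{\#v_i}{T_i}\le\frac\eta{32}\Big(2+\sum_i\frac1{L_i}\Big)+\frac\eta{16}+\frac\eta{16}\le\frac\eta4.
\]
By Theorem~\ref{thin}, \eqref{trans} and \eqref{Lbounds}, they also satisfy $J_i(v_i;\hat P_i)\le c^{1+H}\mu_cT_i$. Lemma~\ref{list} now shows that the test succeeds whenever $\gamma\ge4c^{1+H}\mu_c$.

Finally, $f_i(q_i)\ge\sup_TJ_i(1^T;0)/T\ge\tau_i(\bar P_i)$ by Lemma~\ref{forget}(1), so $\gamma_0\le\mu_c$. The final $\gamma$ is therefore at most $8c^{1+H}\mu_c$, and $J_i(w_i;\hat P_i)\le2\gamma T_i$.
\end{proof}

\section{Extensions and Special Cases}
The two results of this section are not used elsewhere in the paper.

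\subsection{Individual Guarantees for the Targets}
The relaxation describes the whole set of achievable cost vectors. In particular, it also determines the optimal weighted sum of the costs up to the factor of Theorem~\ref{main}.

\begin{cor}
For every schedule there is $q\in\mathcal Q$ with $V_i\ge f_i(q_i)$ for all $i$. Conversely, if $q\in\mathcal Q$ and all $f_i(q_i)$ are finite, some schedule has $V_i\le c_\star^{1+H}f_i(q_i)$ for all $i$.
\end{cor}
\begin{proof}
The first statement is Step 1 of the Appendix. For the second, divide the original $Q_i$, $R_i$ and $P_i[0]$ by $f_i(q_i)$. This divides all costs of target $i$ by $f_i(q_i)$ and leaves $n$, $a$ and $H$ unchanged. The new instance has $\mu_c\le1$, and Theorem~\ref{main}(2) applies.
\end{proof}

\subsection{Many Unstable Targets}
If $H$ is large, then $\mu_s=\infty$ and the factor $c_\star^{1+H}$ is large. The dependence on $H$ can be exchanged for a constant loss in rate.

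\begin{cor}
Let $q_i\ge0$ and $\sum_iq_i\le\eta/8$, with all $f_i(q_i)$ finite. Whatever the value of $H$, some schedule has $V_i\le c(n,a)f_i(q_i)$ for all $i$.
\end{cor}
\begin{proof}
Choose any multiples $L_i$ of $2n$ with $\sum_in/L_i\le\eta/4$, and multiples $T_i$ of $L_i$ with $T_i\ge(\Tr\hat P_i)^3$. Take words as in \eqref{markov} and add ones to make them admissible. Their rates sum to at most $\eta/2$, and \eqref{trans} gives $J_i(w_i;\hat P_i)\le4f_i(q_i)T_i$. Apply Theorem~\ref{crs} below.
\end{proof}

\section{Scheduling Implementation}
The words $w_i$ were designed separately and may ask for the same slots. We let the targets make independent random requests and then repair the conflicts. This is the general plan of contention resolution schemes \cite{CVZ}. Here a request cannot simply be dropped, since one missing measurement may spoil a whole pattern. Instead, nearby requests of a target are merged and served in advance by $n$ consecutive observations.

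Target $i$ repeats $w_i$ forever. After each copy, independently with probability $1/2$, it inserts one extra letter $1$. The letters are emitted by a finite irreducible Markov chain. The chain is aperiodic because it has cycles of lengths $T_i$ and $T_i+1$. Let $(\zeta_i[k])_{k\in\mathbb Z}$ be its stationary output, with the chains independent across targets. Target $i$ \emph{requests} slot $k$ if $\zeta_i[k]=1$.

Group the slots into \emph{rounds} $\{nr,\dots,nr+n-1\}$, $r\in\mathbb Z$. A \emph{dyadic interval} is a set of rounds $\Delta=\{j2^p,\dots,(j+1)2^p-1\}$ with $p\ge0$. Let $\Delta^-$ be the dyadic interval of the same length just before it. Call $\Delta$ \emph{crowded} if more than $|\Delta|/4$ different targets make a request in it.

\begin{alg}[Construction of the schedule]\label{resolve}\leavevmode
\begin{enumerate}
\item Find the crowded dyadic intervals that are maximal under inclusion.
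\item Process them in order of increasing length. For each target with a request in $\Delta$, in order of index, give it the earliest free round of $\Delta^-$.
\item Give the remaining rounds to target $1$. A target is observed in all $n$ slots of its rounds.
\end{enumerate}
\end{alg}

Crowded intervals have length less than $4N$. Let $Z$ be the least power of two with $Z\ge4N$. The allocation in a dyadic interval of $Z$ rounds depends only on the requests in that interval and the next one. The sensor can therefore run the algorithm block by block, collecting the requests $O(nN)$ slots ahead.

\begin{thm}\label{crs}
For any choice of the $L_i$, let $w_i$ be admissible words of lengths $T_i\ge\|\hat P_i\|$ with $\sum_i\#w_i/T_i\le\eta/2$. Then Algorithm~\ref{resolve} defines a schedule, and almost surely
\[
V_i\le c\,J_i(w_i;\hat P_i)/T_i\qquad\text{for every }i.
\]
\end{thm}
\begin{proof}
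\emph{Step 1: feasibility.} A single round with a request is crowded, so the maximal crowded intervals cover all requests. They are disjoint. Each of them, say $\Delta$, has at most $|\Delta|/2$ requesting targets, because its dyadic parent is not crowded. Consider the intervals $\Delta_1$, processed up to and including $\Delta$, that can use a round of $\Delta^-$. They satisfy $\Delta_1^-\subseteq\Delta^-$, and hence $\Delta_1\subseteq\Delta^-\cup\Delta$. Their total length is at most $2|\Delta|$, so they need at most $|\Delta|$ rounds. A free round is thus always available.

\emph{Step 2: cost of the requests.} For a two-sided binary sequence $\zeta$, start the covariance of target $i$ from $0$ at time $t$, and let $t\to-\infty$. The covariance at time $k$ increases to a limit $P^\zeta[k]$, understood as a quadratic form with values in $[0,\infty]$.

Both $w_i$ and the word $1$ are admissible. By \eqref{adm}, $P^{\zeta_i}[k]\preceq\hat P_i$ for all $k$. Each copy of $w_i$ costs at most $J_i(w_i;\hat P_i)$. Each extra letter costs at most $\tau_i(\hat P_i)\le T_i\tau_i(I)\le J_i(w_i;\hat P_i)$. Averaging over time and using stationarity, we obtain
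\begin{equation}\label{req}
\E\,\tau_i(P^{\zeta_i}[k])\le2J_i(w_i;\hat P_i)/T_i,\qquad\sum_j\E\zeta_j[k]\le\sum_j2\#w_j/T_j\le\eta.
\end{equation}

\emph{Step 3: displacement of the requests.} Fix $i$. For each round given to $i$, form a \emph{segment} that starts with this round and ends with the last round in which $i$ makes a request before its next given round. If there is no such request, no segment is formed. The segments are disjoint and cover all requests of $i$. A segment that ends in the maximal crowded interval $\Delta$ lies in $\Delta^-\cup\Delta$, since $i$ receives a round of $\Delta^-$. Let $\ell_t$ be the length, in slots, of the segment containing slot $t$, with $\ell_t=1$ if there is none. Then $\ell_t<8nN$.

A fixed dyadic interval of $4m$ rounds is crowded only if at least $m$ targets other than $i$ make a request in it. These events are independent of each other and of $\zeta_i$. By \eqref{req}, their probabilities sum to at most $4mn\eta$. Given $\zeta_i$, the interval is therefore crowded with probability at most
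\[
(4mn\eta)^m/m!\le(4en\eta)^m.
\]
For each length, only two dyadic intervals $\Delta$ have slot $t$ in $\Delta^-\cup\Delta$. Intervals with $|\Delta|\le2$ give $\ell_t\le4n$. By the choice of $\eta$ in \eqref{eta},
\begin{equation}\label{moment}
\E[\phi_i(\ell_t)\mid\zeta_i]\le\theta^{4n}+2\sum_{m\ge1}\theta^{8nm}(4en\eta)^m=\theta^{4n}+2.
\end{equation}

\emph{Step 4: cost of the schedule.} Fix $k$, a vector $x$ and a time $t_0<k-8nN$. Take a trajectory that attains \eqref{dual} for $X=0$ and the word $\zeta_i[t_0]\cdots\zeta_i[k-1]$. Let $\epsilon_t$ be its energy term at slot $t$. These numbers depend only on $\zeta_i$, and $\sum_t\epsilon_t\le x'P^{\zeta_i}[k]x$.

Each segment begins with $n$ actual observations of $i$. Apply Lemma~\ref{burst} on every segment that starts in $[t_0,k)$, cutting it off at $k$ if necessary. The modified trajectory has energy at most $\sum_t\phi_i(\ell_t)\epsilon_t$. On the slots from $t_1=t_0+8nN$ to $k-1$, it uses controls only where $\xi_i=1$. Restricting it to these slots and using \eqref{dual} gives
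\[
x'g_{\xi_i[t_1]\cdots\xi_i[k-1]}(0)\,x\le\sum_t\phi_i(\ell_t)\epsilon_t.
\]
Take expectations, use \eqref{moment}, and let $t_0\to-\infty$. By monotone convergence, $\E P^{\xi_i}[k]\preceq(\theta^{4n}+2)\,\E P^{\zeta_i}[k]$.

\emph{Step 5: time averages.} The product of the request chains is irreducible and aperiodic, so it is ergodic under the shift by $nZ$ slots. Algorithm~\ref{resolve} commutes with this shift. By Birkhoff's theorem, Step 4 and \eqref{req}, the time average of $\tau_i(P^{\xi_i}[k])$ is almost surely at most $cJ_i(w_i;\hat P_i)/T_i$. The covariance started from $0$ at time $0$ is at most $P^{\xi_i}[k]$. Lemma~\ref{forget}(1) extends the bound to any $P_i[0]$.
\end{proof}

\section{Examples}
The first example shows that the strategy of \cite{LiElia} has no guarantee like that of Theorem~\ref{main}. The second shows that $c_\star$ must depend on both $n$ and $a$.

\subsection{Example A}
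Take $N\ge2$ copies of the system
\[
A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad C=\begin{bmatrix}N^{-1/2}&1\end{bmatrix},\qquad Q=I,\qquad R=1.
\]
Here $n=2$, $a=1$, $H=0$, and $A$ is invertible. The sum and the difference of two consecutive measurements estimate the two coordinates with variances at most $N$ and $1$. Each step of prediction adds $2$ to the trace. Visiting the targets cyclically, for two slots each, gives $\mu_d\le5N+3$. Also $\mu_s<\infty$, because the time since the last two consecutive observations has bounded mean when $q_i=1/N$.

Under any i.i.d.\ selection, some target has $q_i\le1/N$. For a lower bound we may assume, by monotonicity, that $q_i=1/N$ and $P[0]=0$. By the information form of the Kalman filter, every path $x_0=0,x_1,\dots,x_T$ satisfies
\[
x_T'P[T]^{-1}x_T\le\mathcal E:=\sum_{t<T}\big(|x_{t+1}-Ax_t|^2+\xi[t]\,|Cx_t|^2\big).
\]
Take $x_t=(t/T,(-1)^t\beta_t)'$. Set $\beta_0=0$, and at each observation time $t<T$ choose $\beta_t$ so that $Cx_t=0$. Interpolate $\beta$ linearly between these nodes and keep it constant after the last one. Then $|\beta_t|\le N^{-1/2}$ and $|x_T|\ge1$, so $\Tr P[T]\ge1/\mathcal E$.

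The first coordinate contributes $1/T$ to $\mathcal E$. Two consecutive nodes at distance $d$ contribute at most $4/(Nd)$. The expected number of nodes is at most $1+T/N$. The distance from a node to the next observation is geometric, with $\E[1/d]=\ln N/(N-1)$. Hence
\[
\E\mathcal E\le\frac1T+\Big(1+\frac TN\Big)\frac{4\ln N}{N(N-1)}.
\]
For $T=\lceil N^{3/2}/\sqrt{\ln N}\rceil$ this is $O(1/T)$, and Jensen's inequality gives $\E\Tr P[T]=\Omega(T)$. Since $\E P[k]$ is nondecreasing in $k$ when $P[0]=0$,
\[
\mu_s/\mu_d=\Omega\big(\sqrt{N/\ln N}\big).
\]
On the same instances, the schedule of Theorem~\ref{main} is within an absolute constant of $\mu_d$.

\subsection{Example B}
We use the well-known infeasible pinwheel instance $(2,3,6)$. Fix $m\ge1$ and $a\ge1$. For each $d\in\{2,3,6\}$, take a shift register with $m+d+1$ cells, zero initial state, and independent unit noise in every cell. The first $m$ links have gain $a$ and the other $d$ links have gain $1$. An observation reads cells $m+1,\dots,m+d$ with unit noise. Rescale all cells except the last so that their variances always sum to at most $1$. This leaves $Q^{-1/2}AQ^{1/2}$ unchanged. The instance has $n=m+7$ and $H=0$.

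The prediction error variance of the last cell is at most $d+1$ if the target was observed in one of the previous $d$ slots, and also at times $k\le d$. Observing with period $d$ and a uniformly random phase thus costs at most $8$. Since $\frac12+\frac13+\frac16=1$, we get $\mu_c\le8$. If the target was not observed in the previous $d$ slots and $k\ge n$, the last cell is independent of all past measurements and its variance is at least $a^{2m}$.

In any eight consecutive slots, some target is missed $d$ times in a row. Otherwise the target with $d=6$ is observed at one of the middle six slots, say $t$. The target with $d=2$ then takes slots $t-1$ and $t+1$, so the target with $d=3$ is missed three times in a row. Hence $\sum_iV_i\ge a^{2m}/8$ for every schedule, and
\[
\mu_d/\mu_c\ge a^{2n-14}/192.
\]

\section{Conclusion}
We have shown that the convex rate allocation problem determines the optimal min-max estimation error up to a factor that is independent of the number of targets and of their measurement models, whenever i.i.d.\ scheduling has finite cost. The targets design their patterns separately, agree on one scalar, and send random requests that the sensor serves by a local rule. The factor cannot be independent of the dimension or of the normalized norm of the dynamics, but our constant is far larger than the lower bound of Example~B. Its true growth remains open, as does the question whether the dependence on $H$ is necessary.

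\section{Appendix}
\emph{A. Proof of Theorem~\ref{main}}

\begin{proof}
\emph{Step 1: $\mu_c\le\mu_d$.} Fix a schedule. Choose horizons $t_m\to\infty$ along which the fractions of slots given to the targets converge to some $q\in\mathcal Q$. Fix $i$ and $T$, and cut the first $t_m$ letters of $\xi_i$ into blocks of length $T$, ignoring the remainder. By monotonicity, a block $w$ contributes at least $J_i(w;0)$ to the cost. A uniformly chosen block is a random word whose mean fraction of ones tends to $q_i$. Since $f_i^T$ is continuous, $V_i\ge f_i^T(q_i)$. Thus $V_i\ge f_i(q_i)$ for all $i$, and $\max_iV_i\ge\mu_c$.

\emph{Step 2: $\mu_d\le\mu_s$.} We use a monotone construction of the stationary covariance, in the spirit of \cite{Kar}. Extend the i.i.d.\ schedule with probabilities $q$ to all $k\in\mathbb Z$, and define $P^{\xi_i}[k]$ as in the proof of Theorem~\ref{crs}. Let $P_i^0[k]$ start from $0$ at time $0$. By stationarity and monotone convergence,
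\[
\E\,\tau_i(P^{\xi_i}[0])=\lim_{k\to\infty}\E\,\tau_i(P_i^0[k])\le\liminf_{k\to\infty}\E\,\tau_i(P_i[k]).
\]
Also $P_i^0[k]\preceq P^{\xi_i}[k]$. By Birkhoff's theorem and Lemma~\ref{forget}(1), almost every realization has $V_i$ at most the right-hand side for all $i$. Each realization is a deterministic schedule. Taking the infimum over $q$ gives $\mu_d\le\mu_s$.

\emph{Step 3: the approximation guarantee.} By Theorem~\ref{designthm} and \eqref{T}, the output of Algorithm~\ref{design} satisfies the hypotheses of Theorem~\ref{crs}. The two theorems give $\max_iV_i\le c_\star^{1+H}\mu_c$ almost surely, and hence $\mu_d\le c_\star^{1+H}\mu_c$. For fixed $n$ and $a$, \eqref{Lbounds} and \eqref{T} show that $\Gamma_i$ is polynomially bounded in $N$ and $e^H$, and that $\ln T_i=O(1+H+\ln N+\ln\kappa)$. Lemma~\ref{list} and Theorem~\ref{designthm} then bound the design work and the communication. One block of Algorithm~\ref{resolve} uses $O(nN^2)$ letters of the request sequences, each of which is retrieved in polynomial time by Lemma~\ref{list}. This proves parts 1 and 2.

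\emph{Step 4: the bound on $H$.} Suppose that the i.i.d.\ strategy with probabilities $q$ has finite cost, and let $\rho_i>1$. For $k>j$, with probability $(1-q_i)^j$ target $i$ is not observed in the $j$ slots before $k$. In that case $P_i[k]\succeq A_i^j(A_i^j)'$, a matrix of norm at least $\rho_i^{2j}$. Hence $(1-q_i)^j\rho_i^{2j}$ is bounded in $j$, so $(1-q_i)\rho_i^2\le1$. It follows that
\[
2\ln\rho_i\le\rho_i^2-1\le q_i\rho_i^2\le q_ia^2.
\]
Summing over $i$ gives $H\le a^2/2$.
\end{proof}

\end{document}
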